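# Semifields for PDE-CNNs: Classification and Scale-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a PDE-CNN solve evolution PDEs that are linear over a semifield. The existing theory takes this semifield to be commutative and one-dimensional, so that each channel evolves on its own.

In this article we ask which semifields exist when a value may be a whole vector of channels, and which PDEs they bring.

We classify all infinite topological semifields, commutative or not, whose multiplicative group is locally compact with finitely many components. Apart from $\mathbb R$, $\mathbb C$ and $\mathbb H$, each is the product of finitely many tropical semifields and the positive part of an algebra of triangular matrices. This extends Pontryagin's theorem on division rings and is our main contribution.

We then determine all scale-spaces over these semifields. They consist of a linear cross-diffusion system and uncoupled dilations. Outside the three division rings, such a scale-space either splits into known scalar ones after a pointwise change of variables, or has no compact invariant region.

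## 1 Introduction

PDE-based convolutional networks [1] process feature maps by solving evolution equations with trainable coefficients. Bellaard, Sakata, Smets and Duits [2] derived the admissible equations on $\mathbb R^2$ from six axioms. The central axiom is linearity over a *semifield*, that is, a field in which subtraction need not exist. The basic equations are

$$
\text{diffusion}\quad \partial_t f=-\tfrac1\alpha(-\Delta)^{\alpha/2}f,
\qquad
\text{dilation}\quad \partial_t f=\tfrac1\alpha\|\nabla f\|^\alpha .
\tag{1}
$$

The main theorem of [2] takes a commutative one-dimensional semifield, equipped with an integral and a Fourier transform, and determines its scale-spaces. The search for new layers thereby becomes a search for new semifields. However, all examples in [2] reduce to (1) after a relabelling of the grey values.

A network has many channels, and nothing forces the semifield to act on one channel at a time. On a vector of channels one could hope for an addition that mixes summation and maximization inseparably, or for a multiplication given by an interesting Lie group. This raises the question answered here: **which semifields of any finite dimension are there, and which PDEs do they produce?**

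### 1.1 Contributions

Theorem 1 shows that every continuous semifield (Definition 2) other than $\mathbb R,\mathbb C,\mathbb H$ has as its nonzero elements the pairs $(a,u)$, with

$$
(a,u)\oplus(b,v)=(a+b,\ \max(u,v)),\qquad (a,u)\otimes(b,v)=(ab,\ u+v).
\tag{2}
$$

Here $u,v\in\mathbb R^k$, and $a,b$ range over the matrices with positive diagonal in some algebra of real upper triangular matrices. We assume no smoothness, order, metric, cancellation law, or commutativity of $\otimes$.

Theorem 2 lists all scale-spaces over these semifields, without assuming a kernel or a semifield Fourier transform. Theorem 3 determines which of them are more than a collection of scalar scale-spaces in disguise.

### 1.2 Short Outline

Section 2 gives an example, related work, and the classical theorems we use. Section 3 classifies the semifields. Section 4 states the scale-space axioms, and Section 5 derives their consequences. Section 6 concludes.

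## 2 Background

### 2.1 A Semifield on Two Channels

On pairs $(w,v)\in\mathbb R^2$, take vector addition as $\otimes$ and set

$$
(w,v)\oplus(w',v')=\Big(\ln(e^w+e^{w'}),\ \frac{e^wv+e^{w'}v'}{e^w+e^{w'}}\Big).
\tag{3}
$$

This is softmax pooling of values $v$ with scores $w$. With a zero adjoined it is a semifield, the positive part of the expectation semiring [3]. The substitution $a=e^w(1+\varepsilon v)$, with $\varepsilon^2=0$, turns (3) into ordinary addition of dual numbers. Theorem 1 says that such a substitution always exists once the max-pooled channels have been split off, and that these channels always do split off.

### 2.2 Related Work

**Topological Semifields.** Pontryagin [4] classified the connected locally compact division rings. Without subtraction, the closest results we know concern the line: Bohnenblust's characterization of $p$-sums and the maximum [5], and Pearson's description of topological semirings on intervals [6]. Bourne [7] studied locally compact semirings with cancellative addition. We know of no earlier classification in higher dimensions that covers both cancellative and non-cancellative additions.

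**Algebraic and Ordered Semifields.** Idempotent semifields correspond to lattice-ordered groups, and cancellative ones embed in rings; see [8]. Bounded semifields and the kernel generated by $1\oplus1$ are treated by Vechtomov and Cheraneva [9], and the associated idempotent quotient is used in [10]. Section 3.2 builds on these ideas. Fritz [11] classified the multiplicatively Archimedean totally preordered commutative semifields, and discusses products and the dual numbers as examples. Leichtnam [12] classified a class of idempotent Banach semifields. The ingredients of (2) are thus known. What we add is that they exhaust the possibilities.

**Scale-Spaces.** The scalar classifications are classical: see [13, 14] for the linear case, and [15, 16] for the morphological case and its kernel theorem. Complex diffusion appears in [17], and two-channel linear cross-diffusion scale-spaces in [18]. Lemmas 7 and 8 adapt these results to our axioms. The eigenvector argument in Theorem 3 follows the idea of Chueh, Conley and Smoller [19].

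### 2.3 Classical Results

Besides invariance of domain and basic convex analysis, we use the following facts.

- **(F1)** A group with a locally compact Hausdorff topology and continuous multiplication is a topological group [20]. A connected locally compact topological division ring is $\mathbb R$, $\mathbb C$ or $\mathbb H$. A connected, locally Euclidean, torsion-free abelian group is some $\mathbb R^d$ [4].
- **(F2)** A connected locally compact group has a maximal compact subgroup, which is connected and is a deformation retract. If this subgroup is trivial, the group is a Lie group homeomorphic to some $\mathbb R^d$ [21].
- **(F3)** A compact connected non-abelian group contains a nontrivial continuous homomorphic image of a compact connected simple Lie group, and therefore has torsion [22, Ch. 9]. A continuous map from a compact connected abelian group to the circle is homotopic to exactly one character [23].
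- **(F4)** A path-connected subgroup of a Lie group is an analytic subgroup [24]. A normal analytic subgroup of a simply connected Lie group is closed [25, §3.18].
- **(F5)** In a lattice-ordered group, $x^n\ge1$ implies $x\ge1$, and order intervals satisfy $[1,yz]=[1,y][1,z]$ for $y,z\ge1$. If the group is Archimedean, meaning that no $x>1$ has powers bounded from above, then it is abelian [26]. A finite-dimensional Archimedean vector lattice is $\mathbb R^k$ with the coordinatewise order [27, Ch. II].

## 3 Semifield Theory

In this section we cut a semifield into a cancellative part and an idempotent quotient, identify both, and show that the semifield is their product.

### 3.1 Continuous Semifields

**Definition 1 (Semifield).** A semifield $R$ has a commutative and associative addition $\oplus$ with neutral element $\mathbf 0$, and a multiplication that distributes over $\oplus$ on both sides. The element $\mathbf 0$ is absorbing, and $G=R\setminus\{\mathbf 0\}$ is a group under multiplication. We call $R$ *strict* if it is not a division ring.

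We write $xy$ for $x\otimes y$. In a strict semifield $G$ is closed under $\oplus$, since $x\oplus y=\mathbf 0$ would make $x^{-1}y$ an additive inverse of $1$.

**Definition 2 (Continuous Semifield).** A continuous semifield is an infinite semifield with a Hausdorff topology such that both operations are continuous and $G$ is locally compact with finitely many components. Isomorphisms are required to be homeomorphisms on $G$.

By (F1), $G$ is a topological group. The zero is allowed to be isolated.

**Definition 3 (Triangular Algebra).** Let $A$ be a finite-dimensional associative unital real algebra, possibly zero. The eigenvalues of $a\in A$ are those of left multiplication by $a$. We call $A$ *triangular* if all its elements have only real eigenvalues.

By Wedderburn's theorem this means $A/\operatorname{rad}A\cong\mathbb R^m$. Equivalently, $A$ is isomorphic to a unital algebra of upper triangular real matrices. The eigenvalues of $a$ are the values of the $m$ homomorphisms $\chi_i:A\to\mathbb R$. The set

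$$A_+=\{a\in A:\chi_i(a)>0\text{ for all }i\}$$

is an open convex cone, and it is the identity component of the group of units $A^\times$. For $A=0$ it is a single point.

**Definition 4 (Model Semifields).** For triangular $A$ and $k\ge0$ with $\dim A+k\ge1$, let $S(A,k)=(A_+\times\mathbb R^k)\cup\{\mathbf 0\}$ with the operations (2). Its dimension is $\dim A+k$.

Regarded as a subspace of $A\times[-\infty,\infty)^k$, with $\mathbf 0=(0,-\infty,\dots,-\infty)$, this is a strict continuous semifield. The nonnegative linear, root and logarithmic semifields of [2] are isomorphic to $S(\mathbb R,0)$. Both tropical semifields are isomorphic to $S(0,1)$.

Until Theorem 1, $R$ denotes a strict continuous semifield.

### 3.2 Bounded Elements

A positive integer $n$ also denotes the central element $1\oplus\dots\oplus1$ of $G$. Write $x\prec y$ if $y=x\oplus z$ for some $z\in G$. This relation is transitive, and is preserved by addition and by multiplication on either side. Hence

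$$x\sim y\iff x\prec ny\ \text{ and }\ y\prec nx\ \text{ for some }n$$

is a congruence for both operations, and $2x\sim x$.

The class $B$ of $1$ is therefore a normal subgroup closed under $\oplus$. The quotient $\Lambda=G/B$ has an idempotent addition, so it is a lattice-ordered group with $\oplus=\vee$. Let $\tau:G\to\Lambda$ be the quotient map, and put

$$O=\{x:\tau(x)\le1\}=\{x:1\oplus x\in B\}=\{x:x\prec n\text{ for some }n\}.$$

This set contains $B$ and is closed under both operations.

**Lemma 1 (Algebraic Properties).**

a) $G$ is torsion-free.

b) Addition in $B$ is cancellative, so $B$ embeds in its ring of differences $A$.

c) Every element of $A$ has the form $b-n$ with $b\in B$ and $n\in\mathbb N$.

d) The map $\pi:O\to A$, $\pi(x)=(1\oplus x)-1$, preserves both operations and is the identity on $B$.

*Proof.* a) If $x^n=1$, then $s=1\oplus x\oplus\dots\oplus x^{n-1}$ satisfies $xs=s$. Thus $x=1$.

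b) Let $x\oplus c=y\oplus c$ in $B$. By induction $nx\oplus c=ny\oplus c$, so

$$x\oplus c/n=y\oplus c/n.$$

For large $n$ we can write $x=c/n\oplus z$. Adding $z$ gives $2x=y\oplus x$. By symmetry $2y=x\oplus y$, so $x=y$.

c) For $c\in B$ choose $z\in G$ with $c\oplus z=n$. Then $z\in O$, and $b-c=(b\oplus1\oplus z)-(n+1)$.

d) For $x,y\in O$ we have

$$(1\oplus x)\oplus(1\oplus y)=(1\oplus x\oplus y)\oplus1,$$

$$(1\oplus x)(1\oplus y)\oplus2=(1\oplus x)\oplus(1\oplus y)\oplus(1\oplus xy).$$

All bracketed terms lie in $B$. Read in $A$, these identities say that $\pi(x\oplus y)=\pi(x)+\pi(y)$ and $\pi(xy)=\pi(x)\pi(y)$. The last claim is immediate. ∎

### 3.3 The Multiplicative Group

The next proof is in the spirit of Eckmann's obstruction to continuous means [28].

**Lemma 2 (No Compact Part).** $G$ is a Lie group homeomorphic to a Euclidean space.

*Proof.* By continuity, $\oplus$ descends to the finite group of components of $G$. The argument of Lemma 1a shows that this group is trivial, so $G$ is connected.

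Let $K$ be a maximal compact subgroup, and let $r:G\to K$ be a retraction homotopic to the identity of $G$, as provided by (F2). By Lemma 1a and (F3), $K$ is abelian. Define

$$m:K\times K\to K,\qquad m(x,y)=r(x\oplus y).$$

This map is symmetric. It is associative up to homotopy, since both bracketings are homotopic to $r(x\oplus y\oplus z)$. A path from $2$ to $r(2)$ shows that $x\mapsto m(x,x)=r(2x)$ is homotopic to a translation of $K$.

By (F3), continuous maps between compact connected abelian groups induce homomorphisms of their character groups. This is functorial and homotopy invariant, and translations induce the identity.

Symmetry gives $m^*\xi=(T\xi,T\xi)$ for an endomorphism $T$ of the character group $\hat K$. The diagonal gives $2T=\mathrm{id}$, and associativity gives $T^2=T$. Hence

$$\mathrm{id}=4T^2=4T=2\,\mathrm{id}.$$

So $\hat K=0$ and $K$ is trivial. Now apply (F2). ∎

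**Lemma 3 (Closedness).** $B$ is a closed connected subgroup of $G$.

*Proof.* We have $y\prec n$ exactly when $y=n(1\oplus x)^{-1}$ for some $x\in G$. Each set $\{y:y\prec n\}$ is therefore path-connected. All of them contain $1/2$, so their union $O$ is path-connected. The same then holds for $1\oplus O\subset B$.

For $b\in B$ and large $n$, both $nb$ and $n$ lie in $1\oplus O$. Hence $B=(1\oplus O)(1\oplus O)^{-1}$ is path-connected. It is normal and $G$ is simply connected, so it is closed by (F4). ∎

### 3.4 The Two Factors

**Lemma 4 (Tropical Factor).** As an ordered topological group, $\Lambda$ is $\mathbb R^k$ with the coordinatewise order.

*Proof.* By Lemma 3, $\Lambda$ is a connected Lie group. Since $\tau$ is open, $\vee$ is continuous, and so is $x\wedge y=(x^{-1}\vee y^{-1})^{-1}$. In particular the order is closed.

We first show that intervals are compact. Put $p_y(z)=(z\wedge y)\vee1$. For $y\ge1$ this retracts $\Lambda$ onto $[1,y]$, so $[1,y]$ is connected.

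Let $U$ be a compact neighbourhood of $1$. As $p_1\equiv1$, there is a neighbourhood $V$ of $1$ with $p_y(U)\subset\operatorname{int}U$ for all $y\in V$. For such $y\ge1$, the set $[1,y]\cap U$ lies in $\operatorname{int}U$, so it is both open and closed in $[1,y]$. Hence $[1,y]\subset U$, and $[1,y]$ is compact.

An arbitrary $y\ge1$ is a product of elements $z_i$ so close to $1$ that $y_i=z_i\vee1\in V$. By (F5), $[1,y]\subset[1,y_1]\cdots[1,y_N]$. So $[1,y]$ is compact as well.

Now suppose $1\le x^n\le y$ for all $n\geq 1$. An increasing sequence in a compact set converges, because each cluster point is its supremum. The limit $s$ of $x^n$ satisfies $xs=s$, so $x=1$. Thus $\Lambda$ is Archimedean, and hence abelian. It is torsion-free by the argument of Lemma 1a, so it is a vector group.

Its positive cone is closed, and is stable under addition and under division by positive integers. It is therefore a convex cone, and $\Lambda$ is an Archimedean vector lattice. The claim follows from (F5). ∎

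**Lemma 5 (Triangular Factor).** The ring $A$ is a triangular algebra, and $B=A_+$ with its usual topology.

*Proof.* If $B$ is trivial then $A=0$. Otherwise $B$ is a connected manifold of dimension $d\ge1$. The map $b\mapsto b\oplus1$ is a continuous injection of $B$ into itself, so it is an open embedding by invariance of domain.

The maps $B\to A$, $b\mapsto b-n$, thus form compatible charts. Their ranges increase with $n$ and cover $A$ by Lemma 1c. They make $A$ a connected Hausdorff $d$-manifold in which $B$ is open.

Addition is continuous in these charts. The continuous bijection $(x,y)\mapsto(x,x+y)$ is a homeomorphism, again by invariance of domain, so subtraction is continuous. Multiplication is continuous because

$$(b-n)(c-m)=(bc\oplus nm)-(mb\oplus nc).$$

The positive integers are invertible in $A$, so $(A,+)$ is torsion-free and equals $\mathbb R^d$ by (F1). A continuous biadditive map is bilinear, so $A$ is a real algebra.

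Being an open connected subgroup of $A^\times$, the group $B$ is its identity component. It therefore contains all exponentials and all positive scalars. If some $a\in A$ had a non-real eigenvalue, then $e^{ta}$ would have a negative eigenvalue $-c$ for a suitable real $t$. Then $e^{ta}+c$ would be a non-invertible element of $B$, which is impossible. So $A$ is triangular and $B=A_+$. ∎

### 3.5 Explicit Form of the Semifields

**Theorem 1 (Classification).** Every continuous semifield is isomorphic to $\mathbb R$, $\mathbb C$, $\mathbb H$, or some $S(A,k)$. The integer $k$ and the isomorphism class of $A$ are uniquely determined.

*Proof.* Suppose first that $R$ is a division ring. Translations are homeomorphisms, so $R$ is locally compact. Since $G$ is infinite with finitely many components, the component of zero is a nonzero ideal. Thus $R$ is connected, and (F1) applies.

Now let $R$ be strict. We identify $\Lambda$ with $\mathbb R^k$, written additively, so that $O=\tau^{-1}(N)$ with $N=(-\infty,0]^k$. The map $\pi:O\to A$ is continuous.

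We claim that $\pi(O)\subset B$. Let $x\in O$. Since $\tau$ is open, by taking $n$ large we can find $y$ as close to $1$ as we wish with $\tau(y)=\tau(x)/n$. Then $y\in O$, and $\pi(y)\in B$ because $B$ is open in $A$. As $x=by^n$ for some $b\in B$, we get $\pi(x)=b\,\pi(y)^n\in B$.

The map $(\pi,\tau):O\to B\times N$ preserves both operations. It is bijective, because the fibres of $\tau$ are the cosets of $B$ and $\pi(bx)=b\,\pi(x)$.

For $\lambda\in N$, let $s(\lambda)$ be the preimage of $(1,\lambda)$. These elements commute with all of $O$. Every $x\in G$ satisfies $s(\lambda)x\in O$ for sufficiently negative $\lambda$. So $O$ generates $G$, and the $s(\lambda)$ are central. We extend $\pi$ to $G$ by

$$\pi(x)=\pi(s(\lambda)x)\qquad\text{whenever }s(\lambda)x\in O.$$

This does not depend on $\lambda$, since $\pi(s(\lambda))=1$. The extension is multiplicative by centrality and additive by distributivity. It is continuous because one $\lambda$ serves for a whole neighbourhood of $x$.

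Thus $(\pi,\tau):G\to A_+\times\mathbb R^k$ preserves both operations, and it is bijective for the same reason as before. A continuous bijective homomorphism of connected Lie groups is a homeomorphism, so $R\cong S(A,k)$.

Finally, in $S(A,k)$ one has $B=A_+\times\{0\}$. So $A$ is recovered as the topological ring of differences of $B$, and $k$ as $\dim G/B$. ∎

**Corollary 1 (Pooling Operations).** Let $\oplus$ be a continuous, commutative and associative operation on $\mathbb R^d$ with $(x+z)\oplus(y+z)=(x\oplus y)+z$. Then there are a commutative triangular algebra $A$ and a linear identification $\mathbb R^d\cong A\times\mathbb R^k$ under which

$$(a,u)\oplus(b,v)=\big(\log(e^a+e^b),\ \max(u,v)\big).$$

*Proof.* Adjoin an isolated zero and apply Theorem 1. The algebra $A$ is commutative, so $\exp:(A,+)\to A_+$ is an isomorphism of Lie groups. Continuous isomorphisms of vector groups are linear. ∎

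**Corollary 2 (Low Dimensions).** Up to isomorphism there are exactly $2$, $4$ and $9$ strict continuous semifields of dimension $1$, $2$ and $3$. In dimension $4$ there is a continuum.

*Proof.* We count the triangular algebras of dimension at most three. Sorting them by their radical $J$ gives the following table.

| $\dim A$ | Triangular algebras |
|---|---|
| 0 | $0$ |
| 1 | $\mathbb R$ |
| 2 | $\mathbb R^2$, $\ \mathbb D=\mathbb R[\varepsilon]/(\varepsilon^2)$ |
| 3 | $\mathbb R^3$, $\ \mathbb R\times\mathbb D$, $\ \mathbb R[\varepsilon]/(\varepsilon^3)$, $\ \mathbb R[\varepsilon,\eta]/(\varepsilon,\eta)^2$, upper triangular $2\times2$ matrices |

In dimension four take $\mathbb R\langle x,y\rangle/(x^2,\,y^2,\,yx-qxy)$ with $0<q<1$. The product $J/J^2\times J/J^2\to J^2$ is a bilinear form, whose matrix $F$ is determined up to congruence and scaling. The eigenvalues $q$ and $1/q$ of $F^{-1}F^\top$ distinguish these algebras. ∎

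*Remark 1.* The one-dimensional metric semifields of [2] are continuous semifields, also when $\mathbf 0$ is allowed to be an endpoint. Indeed, their metric $\rho$ makes $\rho(\cdot,\mathbf 0)$ multiplicative. Multiplication by a small element therefore moves any finite subset of $G$ into an interval around $\mathbf 0$, so $G$ has at most two components. Up to isomorphism they are thus $\mathbb R$, $S(\mathbb R,0)$ and $S(0,1)$.

## 4 Semifield Scale-Space

In this section we state the scale-space axioms over a continuous semifield and give examples.

### 4.1 Axioms

An *image* is a continuous map on $\mathbb R^2$ with values in a compact subset of $G$ if $R$ is strict, and in a compact subset of $R$ if $R$ is a division ring.

The axioms below are those of [2] with a different analytic setting. These images replace the metric function spaces used there, and Axiom 3 replaces both strong continuity and the assumption of an integral kernel.

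**Definition 5 (Semifield Scale-Space).** A family $(\Phi_t)_{t\ge0}$ of operators on images is a scale-space with scaling power $\alpha>0$ if it satisfies:

1. **Linearity:** $\Phi_t(f\oplus g)=\Phi_tf\oplus\Phi_tg$, and $\Phi_t(fc)=(\Phi_tf)c$ for $c\in G$.
2. **Semigroup:** $\Phi_t\Phi_s=\Phi_{t+s}$ and $\Phi_0=\mathrm{id}$.
3. **Continuity:** If $t_j\to t$, and $f_j\to f$ locally uniformly with values in a common compact set as above, then $\Phi_{t_j}f_j\to\Phi_tf$ pointwise.
4. **Scaling Equivariance:** $\Phi_t\mathcal S_s=\mathcal S_s\Phi_{t/s^\alpha}$, where $\mathcal S_sf(x)=f(x/s)$.
5. **Translation Equivariance:** $\Phi_t$ commutes with translations of $\mathbb R^2$.
6. **Rotoreflection Equivariance:** $\Phi_t$ commutes with $O(2)$.

Put $E(f)=(\Phi_1f)(0)$. Axioms 4 and 5 give

$$(\Phi_tf)(x)=E\big(f(x+t^{1/\alpha}\,\cdot\,)\big)\qquad(t>0).\tag{4}$$

Letting $t\to0$ shows that constant images are fixed.

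### 4.2 Examples

**a) Dilations.** For $\alpha\ge1$ and $c\ge0$, let $I_t$ be the convex conjugate of $p\mapsto tc\|p\|^\alpha/\alpha$. The dilation with speed $c$ is

$$(\Phi_tu)(x)=\max_y\ u(x+y)-I_t(y).\tag{5}$$

This is the Hopf–Lax solution of $\partial_tu=\frac c\alpha\|\nabla u\|^\alpha$.

**b) Cross-diffusions.** Call an element $M$ of a finite-dimensional real algebra *admissible* if $e^{-sM}$ converges as $s\to\infty$. Equivalently, its nonzero eigenvalues have positive real part, and the eigenvalue zero, if present, is semisimple. The cross-diffusion with coefficient $M$ is

$$\Phi_ta=\mu_t*a,\qquad\hat\mu_t(\omega)=\exp(-t\|\omega\|^\alpha M),\tag{6}$$

where the kernel multiplies from the left.

**c) Softmax scale-spaces.** In (6) take the dual numbers, $\alpha=2$, and $M=\frac12(1+\gamma\varepsilon)$. In the coordinates of (3) this reads

$$\partial_tw=\tfrac12\big(\Delta w+\|\nabla w\|^2\big),\qquad\partial_tv=\tfrac12\Delta v+\nabla w\cdot\nabla v+\gamma\,\partial_tw.\tag{7}$$

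The first equation is the logarithmic scale-space of [2]. For $\gamma=0$, the second performs normalized convolution [29] of $v$ with weight $e^w$.

## 5 Consequences

In this section we show that the factors of $S(A,k)$ cannot interact, determine the evolution on each factor, and decide which of the resulting systems are new.

### 5.1 Linearity Separates the Factors

**Lemma 6 (Decoupling).** For every scale-space over $S(A,k)$,

$$E(a,u)=\big(E_0(a),E_1(u_1),\dots,E_k(u_k)\big).$$

*Proof.* Write $E=(E',E'')$, with values in $A_+\times\mathbb R^k$. Since $(a,u)\oplus(a,v)=2\,(a,u\vee v)$, Axiom 1 gives

$$E'(a,u)+E'(a,v)=2E'(a,u\vee v).$$

Taking a constant $v\ge u$ yields $E'(a,u)=E'(a,v)=E'(a,0)$.

Next, $E''(a+b,u\vee v)=E''(a,u)\vee E''(b,v)$. For large $n$, both $na-1$ and $n-a$ take values in a compact subset of $A_+$. Hence

$$E''(a,u)=E''(na,u)\ge E''(1,u)=E''(n,u)\ge E''(a,u).$$

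So $E''$ depends only on $u$. It is monotone and commutes with the addition of constant vectors.

If $u_i=v_i$, then $u\le v+c$ for a constant vector $c$ with $c_i=0$. This gives $E''_i(u)\le E''_i(v)$, and equality follows by symmetry. ∎

### 5.2 The Evolution on Each Factor

**Lemma 7 (Linear Factor).** Let $A$ be a finite-dimensional associative unital real algebra. The right $A$-linear families on $C_b(\mathbb R^2,A)$ that satisfy Axioms 2–6 are exactly the cross-diffusions (6) with admissible $M$. Their kernels $\mu_t$ are finite $A$-valued measures.

*Proof.* By Axiom 3 and the Riesz theorem, $a\mapsto(\Phi_ta)(0)$ is given on real-valued functions vanishing at infinity by a finite $A$-valued measure. Cut-offs and Axiom 3 extend this to bounded functions. Right linearity and Axiom 5 then give $\Phi_ta=\mu_t*a$.

By Axioms 4 and 6, $\hat\mu_t(\omega)=h(t\|\omega\|^\alpha)$ for an $A$-valued function $h$. By Axioms 2 and 3, $h$ is a continuous semigroup with $h(0)=1$, so $h(s)=e^{-sM}$. Averaging over rotations gives, with $J_0$ the Bessel function,

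$$\hat\mu_1(\omega)=\int J_0(\|\omega\|\,\|x\|)\,d\mu_1(x)\ \longrightarrow\ \mu_1(\{0\})\qquad(\omega\to\infty).$$

So $M$ is admissible.

Conversely, let $M$ be admissible. The coordinates of $\exp(-\|\omega\|^\alpha M)$ are linear combinations of a constant and of functions

$$g(\omega)=\|\omega\|^{j\alpha}e^{-\lambda\|\omega\|^\alpha},\qquad j\geq 0,\ \operatorname{Re}\lambda>0.$$

Put $g_0=g-g(0)e^{-\|\omega\|^2}$. Take a smooth $\eta$ supported in an annulus with $\sum_{l\in\mathbb Z}\eta(2^{-l}\omega)=1$ for $\omega\neq0$. The functions $\eta(\omega)g_0(2^l\omega)$ have $H^2$ norm $O(2^{-|l|\min(\alpha,2)})$.

The $L^1$ norm of an inverse Fourier transform is unchanged by rescaling $\omega$, and is bounded by a multiple of the $H^2$ norm. Summing over $l$ shows that $g$ is the Fourier transform of an integrable function.

Hence $\mu_1$ is a finite measure of total mass $1$, and $(\Phi_ta)(x)=\int d\mu_1(y)\,a(x-t^{1/\alpha}y)$. Axiom 3 follows by dominated convergence, and the other axioms are read off from (6). ∎

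**Lemma 8 (Morphological Factor).** A scale-space over $S(0,1)$ is either the identity, or has $\alpha\ge1$ and is a dilation (5). All of these are scale-spaces.

*Proof.* Define

$$I(y)=\sup_u\ \big(u(y)-E(u)\big)\in[0,\infty].$$

This function is radial and lower semicontinuous.

For $C>0$, the functions $w_j(y)=C\min(1,(\|y\|-j)_+)$ satisfy $E(w_j)\to0$ by Axiom 3. So for large $j$ we have $w_j-E(w_j)\ge C-1$ outside a ball. In particular $I$ has compact sublevel sets.

We claim that $E(u)=\max(u-I)$. The inequality $\ge$ is clear. Let $b>\max(u-I)$. For each $y$ there is a $v$ with $E(v)=0$ and $v>u-b$ near $y$. Outside a ball, a suitable $w_j-E(w_j)$ has the same properties. By compactness, $u-b$ lies below the maximum of finitely many functions on which $E$ vanishes. Hence $E(u)\le b$, which proves the claim. Taking $u=0$ gives $\min I=0$.

By (4), $\Phi_t$ has the form (5) with $I_t(y)=I(t^{-1/\alpha}y)$. The infimal convolution of $I_s$ and $I_t$ again has compact sublevel sets. Such a function is determined by its operator, being the supremum of its bounded continuous minorants. So by Axiom 2 this infimal convolution equals $I_{s+t}$.

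We prove convexity by the Shapley–Folkman argument. Let $I(x),I(y)<\infty$. Write $x=\sum_{i=1}^nx_i$ with $\sum_iI_{1/n}(x_i)=I(x)$, and likewise for $y$. All $x_i,y_i$ have length $O(n^{-1/\alpha})$, uniformly in $i$. Consider the polytope of $\theta\in[0,1]^n$ with

$$\sum_i(\theta_i-\tfrac12)\,\big(x_i-y_i,\ I_{1/n}(x_i)-I_{1/n}(y_i)\big)=0.$$

It is nonempty and cut out by three equations, so it has a vertex with at most three non-integer coordinates. Select $x_i$ where $\theta_i=1$, select $y_i$ where $\theta_i=0$, and elsewhere select the one with the smaller value of $I_{1/n}$. The sum $z_n$ of the selected points satisfies

$$z_n\to\tfrac12(x+y),\qquad I(z_n)\le\tfrac12\big(I(x)+I(y)\big).$$

By lower semicontinuity $I$ is convex. Since it is also even, $I(0)=0$.

The conjugate $H=I^*$ is thus radial and nonnegative. It is finite near $0$, because a convex function with compact sublevel sets grows at least linearly. Conjugation turns infimal convolutions into sums, so $t\mapsto H(t^{1/\alpha}p)$ is additive, and hence linear. Therefore $H(p)=c\|p\|^\alpha/\alpha$ with $c\ge0$, and $I=H^*$. If $c=0$ we obtain the identity. Otherwise convexity of $H$ forces $\alpha\ge1$.

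Conversely, (5) satisfies Axiom 2 by convex duality. It satisfies Axiom 3 because, for uniformly bounded images, the maximum defining $E$ in (4) can be restricted to a fixed compact set. The remaining axioms are immediate. ∎

### 5.3 Explicit Form of the Scale-Spaces

**Theorem 2 (All Semifield PDEs).** The scale-spaces over $S(A,k)$ with scaling power $\alpha$ are exactly the solution operators (5), (6) of the systems

$$\partial_ta=-M(-\Delta)^{\alpha/2}a,\qquad\partial_tu_i=\frac{c_i}{\alpha}\|\nabla u_i\|^\alpha\quad(i=1,\dots,k).\tag{8}$$

Here $M\in A$ is admissible and $c_i\ge0$, with $M=0$ if $\alpha>2$, and all $c_i=0$ if $\alpha<1$. A zero coefficient means that the component stays fixed.

Over $\mathbb R$, $\mathbb C$ and $\mathbb H$ the scale-spaces are exactly (6), with any $\alpha>0$, and with $M=0$ or $\operatorname{Re}M>0$.

*Proof.* The division rings are covered by Lemma 7.

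Over $S(A,k)$, Lemma 6 and (4) separate the factors, and Lemma 8 identifies the tropical ones. We extend the evolution on $A_+$ to $C_b(\mathbb R^2,A)$ by $\Phi_ta=\Phi_t(a+n)-n$ for large $n$. This extension is well defined, additive, and satisfies Axioms 2–6. It is right $A$-linear because $A=A_+-A_+$. By Lemma 7 it has the form (6).

It remains to decide when (6) preserves images with values in $A_+$. These are the bounded continuous $a$ for which every $\chi_i(a)$ has a positive lower bound. We have

$$\chi_i(\mu_t*a)=\chi_i(\mu_t)*\chi_i(a).$$

So the condition is that each $\chi_i(\mu_t)$ be a probability measure. Its Fourier transform is $\exp(-t\chi_i(M)\|\omega\|^\alpha)$. By the classical theory of stable laws, this is positive definite exactly when $\chi_i(M)=0$ or $\alpha\le2$. A nonzero admissible $M$ has some $\chi_i(M)>0$, which gives the stated restriction. ∎

### 5.4 Which Scale-Spaces Are New

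Let $\Phi_t$ be a scale-space over $S(A,k)$, of dimension $d$.

We say that $\Phi_t$ *splits* if there is a continuous injection $\varphi:G\to\mathbb R^d$ under which each channel $\varphi_j\circ f$ evolves by the identity, a scalar diffusion with $\alpha\le2$, or a dilation.

An *invariant region* is a compact path-connected set $\Sigma\subset G$ with nonempty interior such that $\Sigma$-valued images remain $\Sigma$-valued. Its existence is a weak form of the maximum principle that does not depend on coordinates.

**Theorem 3 (Splitting and the Maximum Principle).** For the scale-space (8), the following are equivalent:

a) left multiplication by $M$ is diagonalizable;

b) the scale-space splits;

c) the scale-space has an invariant region.

*Proof.* For a) ⇒ b), take the coordinates of $a$ in an eigenbasis, together with $u_1,\dots,u_k$.

For b) ⇒ c), note that $\varphi$ is an open embedding by invariance of domain. Each scalar evolution preserves upper and lower bounds. So the preimage of a small closed box in $\varphi(G)$ is an invariant region.

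For c) ⇒ a), we may assume $A\ne0$. Let $\Sigma_A$ be the projection of $\Sigma$ to $A$. Its convex hull $C$ is compact with nonempty interior. Fix a Borel set $D\subset\mathbb R^2$ and put $Z=\mu_1(D)$.

Given $b,c\in\Sigma_A$, choose a path $\sigma:[0,1]\to\Sigma$ from a point over $b$ to a point over $c$. Choose continuous $h_j:\mathbb R^2\to[0,1]$ that converge $|\mu_1|$-almost everywhere to the indicator of $D$. The $A$-component of $E(\sigma\circ h_j)$ lies in $\Sigma_A$ and tends to $(1-Z)b+Zc$. Taking convex hulls gives

$$b+Z(c-b)\in C\qquad\text{for all }b,c\in C.$$

Let $b$ be a boundary point of $C$ whose supporting functional $\ell$ is unique up to positive multiples. Then $\ell(Z(c-b))\le0$ for all $c\in C$. So $\ell\circ Z$ is either zero or supports $C$ at $b$. In both cases it is a multiple of $\ell$.

A convex body is the intersection of its supporting half-spaces at such points [30, Thm. 18.8]. As $C$ is bounded, these functionals span the dual of $A$. One basis therefore diagonalizes every $\mu_1(D)$. It also diagonalizes every $\hat\mu_1(\omega)=\exp(-\|\omega\|^\alpha M)$, and hence $M$. ∎

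For example, (7) splits when $\gamma=0$, through the variables $e^w$ and $e^wv$. For $\gamma\ne0$ it does not split and has no invariant region.

## 6 Conclusion

The search for PDE-CNN layers through continuous semifields has a complete answer in every dimension. Theorem 1 shows that, beyond the three division rings, only triangular algebras and tropical lines occur, and only as a direct product. Theorem 2 shows that the scale-space axioms cannot couple the diffusive channels to the morphological ones.

Systems that do not split exist from dimension two onward. By Theorem 3 they come exactly from Jordan blocks in the diffusion coefficient, and all of them lose the maximum principle. A designer who insists on that principle obtains from strict semifields only the equations (1), placed between a pointwise change of variables and its inverse.

### Further Research

We have run no experiments. The changes of variables can be nonlinear and can mix channels, as in (7), so even the split layers may affect accuracy in practice. On the theoretical side, discontinuous additions such as that of the Viterbi semiring fall outside Theorem 1 and remain to be classified.
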